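# THE LOGARITHMIC AND CONSTANT TERMS IN SELECTION UNDER A SUM CONSTRAINT FOR NEARLY POWER-LAW LENGTHS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Independent lengths $X_1,\dots,X_n$ with a continuous distribution $F$ are inspected in order and are accepted or rejected irrevocably. Let $E_n(c)$ be the largest expected number that can be accepted with total length at most $c$. Put $\Phi=nF(\varepsilon)$, where $n\int_0^\varepsilon x\,dF(x)=c$. Suppose that $F(x)=F_0(x)(1+o(\sqrt x))$ as $x\to0$, where $F_0$ is continuously differentiable and $xF_0'(x)/F_0(x)=\alpha+o(1/\log(1/x))$ for some $\alpha>0$. We prove that for fixed $c$

$$E_n(c)=\Phi-\frac{\log\Phi}{2(\alpha+2)}+\gamma_\alpha+o(1)\quad\text{as}\quad n\to\infty,$$

where $\gamma_\alpha$ depends on $\alpha$ alone. The distribution $F$ need not have a density, and neither $o$ in the hypothesis can be replaced by $O$.

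Under the same hypothesis we also determine the off-line optimum to within $o(1)$. For smoother distributions we bound the remainder and allow $c$ to grow with $c=o(n)$.

BELLMAN EQUATION; ON-LINE SELECTION; STOCHASTIC KNAPSACK; ASYMPTOTIC EXPANSION

## 1. Introduction

A sequence of $n$ independent interval lengths, with a known continuous distribution $F$ on $(0,\infty)$, is inspected in order. Each interval must be taken or discarded on the spot, and the lengths taken may total at most $c$. Let $E_n(c)$ be the largest expected number that such an *on-line* rule can take. Let $N_s$ be the number taken by the *smallest-first* rule, which sees the whole sequence in advance. For strictly increasing distributions with $F(x)\sim Ax^\alpha$ as $x\to0$, Coffman, Flatto and Weber [5] proved that for fixed $c$

$$E_n(c)\sim E(N_s)\sim K_n=\left[A\left(\frac{\alpha+1}{\alpha}c\right)^\alpha n\right]^{1/(\alpha+1)}.\tag{1}$$

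Our purpose is to determine both expectations to within $o(1)$, under a regularity condition on $F$ near the origin.

Write $\mu(x)=\int_0^x y\,dF(y)$, let $\varepsilon$ solve $n\mu(\varepsilon)=c$, and put $\Phi=nF(\varepsilon)$. We consider distributions which for small $x$ have the form

$$F(x)=F_0(x)(1+\psi(x)),\qquad \frac{xF_0'(x)}{F_0(x)}=\alpha+\lambda(x),\tag{2}$$

with $\alpha>0$ and $F_0$ positive and continuously differentiable. Our main result is that if

$$\psi(x)=o(\sqrt x),\qquad \lambda(x)=o\left(\frac1{\log(1/x)}\right)\quad\text{as}\quad x\to0,\tag{3}$$

then for fixed $c$

$$E_n(c)=\Phi-\kappa\log\Phi+\gamma_\alpha+o(1),\qquad \kappa=\frac1{2(\alpha+2)}.\tag{4}$$

The constant $\gamma_\alpha$ is the same for all such $F$ and all $c$. It is defined by an equation in one variable. In particular, if $F(x)=Ax^\alpha(1+Bx+o(x))$, then (1) is sharpened to

$$E_n(c)=K_n-\frac{\log K_n}{2(\alpha+2)}+\gamma_\alpha+\frac{(\alpha+1)Bc}{\alpha(\alpha+2)}+o(1).\tag{5}$$

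This covers all gamma and beta distributions. For unit exponential lengths it reads $E_n(c)=\sqrt{2cn}-\frac1{12}\log(2cn)+\gamma_1-c/3+o(1)$.

In Section 5 we prove, again under (2) and (3) and for fixed $c$, that

$$E(N_s)=\Phi-\tfrac12-\kappa+o(1).\tag{6}$$

The cost of deciding on-line is therefore $\kappa\log\Phi-\gamma_\alpha-\kappa-\frac12+o(1)$. Section 6 shows that (4) can fail if either $o$ in (3) is replaced by $O$. For smoother $F$, Section 7 gives a remainder estimate and allows $c$ to grow.

The bound $E(N_s)\le\Phi$ is due to Bruss and Robertson [4]. Rhee and Talagrand [10] gave a lower bound for general distributions, which in the present setting yields $E_n(c)=\Phi-O(\sqrt\Phi)$. Arlotto and Xie [2] improved the error to $O(\log n)$ for a broad class of continuous densities; see also Jiang and Zhang [9]. This is the best estimate we know for a general class of distributions, and it is the one used in the recent central limit theorem of Arlotto, Kuo and Xie [1]. Every distribution admitted in [1] satisfies (2) and (3). Limit laws for $N_s$ were found by Boshuizen and Kertz [3].

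More is known when $F$ is uniform and $c=1$, where the problem is equivalent to the monotone subsequence problem of Samuels and Steele [11]. Seksenbayev [12] proved that then $E_n(1)=\sqrt{2n}-\frac1{12}\log n+O(1)$. For uniform lengths arriving in a Poisson process, Gnedin and Seksenbayev [8] proved convergence of the bounded term and found the next one, and Gnedin [7] obtained precise asymptotics for the off-line mean.

From [8] and [12] we take the idea of testing the Bellman equation on approximate solutions, and from [8] the change of variable that makes the value nearly linear. Our Theorem 1 carries the first three terms of [8] over to general $\alpha$, with an oscillation estimate in place of their coupling. We have not seen the full texts of the related works [6] and [13], and we claim no priority for Theorem 1 or for the value of $\kappa$ under an exact power law. Our contribution is the passage to a fixed number of intervals with a general, possibly rough, distribution, for which there is no scaling symmetry. This is carried out in Section 3.

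## 2. The Bellman equation and its Poisson version

As in [5], $E_0=0$, each $E_n$ is non-decreasing, and

$$E_{n+1}(x)=(1-F(x))E_n(x)+\int_0^x\max\{E_n(x),1+E_n(x-w)\}\,dF(w).\tag{7}$$

We write this as $E_{n+1}=E_n+H_FE_n$, where

$$H_FW(x)=\int_0^x(1+W(x-w)-W(x))^+\,dF(w).$$

If $N$ of the intervals have total length at most $c$, then for every $s>0$

$$N\le \frac cs+\sum_{i=1}^n\left(1-\frac{X_i}s\right)^+.\tag{8}$$

Taking expectations recovers the bound of [4] in the form

$$E_n(c)\le E(N_s)\le\Phi_n(c)\equiv\inf_{s>0}\left\{\frac cs+n\int_0^s\left(1-\frac xs\right)dF(x)\right\}.\tag{9}$$

The expression in braces has derivative $(n\mu(s)-c)/s^2$. Hence $\Phi_n(c)=nF(\varepsilon)=\Phi$ whenever $n\mu(\varepsilon)=c$.

Fix $\alpha>0$ and put $a=1/(\alpha+1)$ and $m=\alpha/(\alpha+1)$. The letter $C$ always denotes a positive constant depending only on $\alpha$. In this section and the next, the same is true of the constants implied by $O(\cdot)$.

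Let $H$ be the operator $H_F$ with $F(w)$ replaced by $w^\alpha$, $w\ge0$. The Poisson version of (7) is

$$v_t=Hv,\qquad v(0,x)=0.$$

Since $H$ is a Lipschitz map of $C[0,X]$ into itself for each $X$, there is a unique solution $v(t,x)$. By uniqueness it is unchanged by the substitution $(t,x)\to(s^{-\alpha}t,sx)$. Thus $v(t,x)=u(z)$, where

$$z=t^a(x/m)^m=t\sigma^\alpha,\qquad \sigma=\left(\frac{x}{mt}\right)^a,\qquad z_t=a\sigma^\alpha,\qquad z_x=\frac1\sigma.\tag{10}$$

We have $v_t>0$ for $x>0$. So $u$ is continuous and strictly increasing, with $u(0)=0$, and it is continuously differentiable for $z>0$. Since $v$ increases in $x$, we also have $v_t\le x^\alpha$. The substitution $w=\sigma s$ gives

$$au'(z)=\int_0^{mz}(1+u(y)-u(z))^+\,d(s^\alpha),\qquad y=z\left(1-\frac s{mz}\right)^m.\tag{11}$$

**Theorem 1.** *There is a constant $\gamma_\alpha$ such that, as $z\to\infty$,*

$$u(z)=z-\kappa\log z+\gamma_\alpha+O(z^{-1}),\qquad u'(z)=1-\frac\kappa z+O(z^{-2}).\tag{12}$$

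*Proof.* Let $g(z)=z-\kappa\log(1+z)$, so that $g'\ge3/4$. Since $z-y\ge s$, the integrand of (11) with $g$ in place of $u$ vanishes for $s\ge2$. For $s\le2$ and large $z$,

$$g(z)-g(y)=s+\frac1z\left(\frac{s^2}{2\alpha}-\kappa s\right)+O(z^{-2}).$$

The integrand therefore reaches zero at $s=1+O(1/z)$. Dropping the positive part and integrating over $[0,1]$ changes the integral by $O(z^{-2})$, so the integral equals

$$a-\frac1z\left(\frac1{2(\alpha+2)}-\kappa m\right)+O(z^{-2})=ag'(z)+O(z^{-2}).$$

Put $D=u-g$. Subtracting from (11), we obtain for $z\ge1$

$$aD'(z)=\int_0^{mz}\chi(z,s)(D(y)-D(z))\,d(s^\alpha)+O(z^{-2}),\tag{13}$$

where $0\le\chi\le1$, and $\chi=0$ wherever the integrands for $u$ and $g$ both vanish.

At a point $z\ge1$ where $D$ equals its running maximum, (13) gives $D'(z)\le Cz^{-2}$. The running maximum is locally Lipschitz on $[1,\infty)$ and thus has derivative at most $Cz^{-2}$ almost everywhere. It is therefore bounded. The running minimum is treated in the same way, so $D$ is bounded.

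It follows that there is a constant $L\ge1$ such that $u(z)-u(y)>1$ and $g(z)-g(y)>1$ whenever $z-y>L$. Hence only the range $s\le z-y\le L$ contributes to (13).

Let $\overline D_j$ and $\underline D_j$ be the maximum and minimum of $D$ on $I_j=[(j-1)L,jL]$, and put $d_j=\overline D_j-\underline D_j$. Let $\epsilon_j=Cj^{-2}$ with $C$ large. The argument just given, applied to the running extrema from $(j-1)L$ onward, shows that the two functions

$$\overline D_j+\epsilon_j-D,\qquad D-\underline D_j+\epsilon_j$$

are non-negative on $I_j\cup I_{j+1}$. If $Y$ is either of them, then (13) gives $Y'\ge-(L^\alpha/a)Y-O(z^{-2})$ on $I_{j+1}$. Thus $Y\ge pY(jL)-\epsilon_j$ there, where $p=\exp(-L^{\alpha+1}/a)$. Adding the minima of the two functions over $I_{j+1}$ yields

$$d_{j+1}\le(1-p)d_j+4\epsilon_j.$$

So $d_j=O(j^{-2})$, and (13) now gives $D'(z)=O(z^{-2})$. Both parts of (12) follow. ∎

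Let $\tau=\tau(t,x)$ be the optimal threshold in the Poisson problem, that is, the largest $w\le x$ with $v(t,x)-v(t,x-w)\le1$.

**Lemma 1.** *For all $t,x>0$,*

$$\tau\le C\min(x,\sigma),\qquad |v_{tt}|\le C\min(x^{2\alpha},zt^{-2}).\tag{14}$$

*As $z\to\infty$,*

$$\tau=\sigma(1+O(z^{-1})),\qquad v_{tt}=-am\,zt^{-2}(1+O(z^{-1})).\tag{15}$$

*Proof.* The preceding proof shows that $\tau\le L\sigma$. By (12), $u(z)-u(y)=s+O(1/z)$ for bounded $s$, which gives the first part of (15).

The expression $1+v(t,x-w)-v(t,x)$ vanishes for at most one $w$, so we may differentiate $v_t=Hv$ under the integral sign:

$$v_{tt}=\int_0^\tau(v_t(t,x-w)-v_t(t,x))\,d(w^\alpha).$$

Hence $|v_{tt}|\le x^{2\alpha}$. For large $z$ the integrand is $(a/t)(yu'(y)-zu'(z))$, which equals $(a/t)(-s+O(1/z))$ by (12). Integration gives the second part of (15). For bounded $z$ we have $x^{2\alpha}=O(zt^{-2})$, and this completes (14). ∎

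The coefficient $\kappa$ has a simple heuristic meaning. The first approximation $z$ is concave in $x$, so random fluctuations in the remaining capacity cause a loss at rate

$$-\tfrac12z_{xx}\int_0^\sigma w^2\,d(w^\alpha)=\kappa/t.$$

This loss accumulates over all time scales, whereas $\gamma_\alpha$ is determined by the last few selections. To transfer (12) to $E_n(c)$ we must control both parts of the process. We do so with a rough comparison over a wide range of states, followed by a precise one near the typical path.

## 3. Comparison estimates

Let $F$ be any continuous distribution on $(0,\infty)$, and let $n\mu(\varepsilon)=c>0$. We measure length in units of $\varepsilon$ and give each inspection a duration $h$, putting

$$h=\frac{\mu(\varepsilon)}{m\varepsilon},\qquad k=nh=\frac c{m\varepsilon},\qquad G(w)=\frac{F(\varepsilon w)}h,\qquad e(w)=G(w)-w^\alpha.\tag{16}$$

For *grid times* $t=0,h,2h,\dots$ let $V(t,x)=E_{t/h}(\varepsilon x)$. Then $V(t+h,\cdot)=V(t,\cdot)+hH_GV(t,\cdot)$. The choice of $h$ makes $\int_0^1w\,dG=m$, and we have

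$$E_n(c)=V(k,mk),\qquad \Phi=k+ke(1),\qquad \int_0^1(e(w)-e(1))\,dw=0.\tag{17}$$

Throughout this section we suppose that a real number $\beta$ and non-negative numbers $\delta\le1$, $\eta$, $\rho$ satisfy

$$h+h^{1/\alpha}+k^{-1}+|\beta|\le\delta,\qquad |e(w)|\le\delta(1+w^{\alpha+1}),\quad w\ge0,\tag{18}$$

$$|e(w)-e(1)-\beta(w-1)|\le\rho+\eta|w-1|+\delta(w-1)^2,\quad \tfrac12\le w\le2.\tag{19}$$

Define

$$\delta_0=\delta+\sup_{w\ge0}\frac{|e(w)|}{1+w^{\alpha+1/2}},\qquad \kappa^*=\frac{\int_0^1w^2\,dG(w)-hm^2}{2(\alpha+\beta)},\tag{20}$$

where $\kappa^*$ will be used only for small $\delta$. Put $b_0=\beta/(2\alpha^2)$ and $e_2=\int_0^1w^2\,de(w)$. Both are $O(\delta)$. Since $\int_0^1w^2\,d(w^\alpha)=2\alpha\kappa$,

$$\kappa-\kappa^*=2\alpha\kappa b_0-\frac{e_2}{2\alpha}+\frac{ham}2+O(\delta^2)=O(\delta).\tag{21}$$

We begin with the rough comparison.

**Lemma 2.** *For grid times $t\ge2$ and $0\le x\le2t$,*

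$$|V(t,x)-v(t,x)|\le Ct\min(\delta\log t,\delta_0).$$

*Proof.* Let $X=2t$, and let $\|\cdot\|$ be the supremum norm on $[0,X]$. By (7), the map $W\to W+hH_GW$ is monotone and commutes with the addition of constants, so it does not increase distances in this norm. Therefore

$$\|V(t,\cdot)-v(t,\cdot)\|\le\|V(h,\cdot)-v(h,\cdot)\|+h\int_h^t\|v_{tt}(s,\cdot)\|\,ds+h\sum_{h\le s<t}\|(H_G-H)v(s,\cdot)\|,$$

the sum being over grid times.

Put $Y=hX^\alpha$. We have $\min(Y,Y^a)\le Y^{1/\alpha}=h^{1/\alpha}X$ unless $Y<1$ and $\alpha<1$, and in that case $Y\le hX$. Thus $\min(Y,Y^a)\le\delta X$ in all cases.

For the first term, the bounds $v(t,x)\le tx^\alpha$ and $u(z)\le Cz$ give $\|v(h,\cdot)\|\le C\min(Y,Y^a)$. Also $\|V(h,\cdot)\|=hG(X)$. This is at most $1\le\delta X$ if $Y\ge1$, and at most $Y+\delta(h+YX)\le3\delta X$ if $Y<1$.

By (14), the second term is at most

$$Ch\int_h^\infty\min(X^{2\alpha},X^ms^{a-2})\,ds\le C\min(Y,Y^a).$$

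The first two terms are therefore $O(\delta t)$.

For the third term, $(H_G-H)v$ is the integral against $de$, over $[0,\tau]$, of a decreasing function with values in $[0,1]$. Integration by parts bounds it by $\max_{[0,\tau]}|e|$. By (14), $\tau\le C\min(X,(X/s)^a)$, and this bound decreases in $s$. So the third term is at most each of

$$C\delta\int_0^t\bigl(1+\min(X^{\alpha+1},X/s)\bigr)\,ds,\qquad C\delta_0\int_0^t\bigl(1+(X/s)^{1-a/2}\bigr)\,ds.$$

These are $O(\delta t\log t)$ and $O(\delta_0t)$ respectively. ∎

The typical path of the remaining capacity is the line $x=mt$. To measure the distance from it, put

$$\xi=\xi(t,x)=\frac xt-m,\qquad r=|\xi|+t^{-1/2}.$$

The next lemma computes the error made in one step of the Bellman equation by a small perturbation of $v$.

**Lemma 3.** *There are constants $T\ge3$ and $\theta_1>0$, depending only on $\alpha$, with the following property. Let $b$ and $\omega$ be real numbers, suppose that $\delta,|b|,|\omega|\le\theta_1$, and put*

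$$W=v+P,\qquad P(t,x)=t(b\xi^2+\omega|\xi|^3),\qquad \Delta(w)=W(t,x)-W(t,x-w).$$

*If $t\ge T$ and $|\xi|\le m/3$, then $\Delta(2)>1$ and*

$$\begin{aligned}\int_0^2(1-\Delta)^+dG-\frac{W(t+h,x)-W(t,x)}h={}&e(1)+\frac{\kappa-\kappa^*}t\\&-(b-b_0)\xi^2-\omega|\xi|^3+O(R),\end{aligned}\tag{22}$$

*where*

$$R=(\delta+\omega^2)r^3+(\eta+\delta^2+b^2)r^2+\rho r+\frac{|b-b_0|+|\omega|r}t.$$

*Proof.* Put $q=|b|+|\omega|r$, and note that $r\le1$ and $1/t\le r^2$. On the rectangle $[t,t+h]\times[x-2,x]$ the quantity $\xi$ varies by $O(1/t)$. Direct differentiation gives there

$$P_x=O(qr),\qquad P_{xx}=\frac{2b}t+O\left(\frac{|\omega|r}t\right),\qquad P_{tt}=O\left(\frac qt\right).\tag{23}$$

Since $P$ is homogeneous of degree one,

$$P_t+(x/t)P_x=b\xi^2+\omega|\xi|^3.\tag{24}$$

We have $v_x=u'(z)/\sigma$ and $\sigma=(1+\xi/m)^a\in[2/3,4/3]$. By (12), for $0\le w\le2$,

$$v_x(t,x-w)=\frac1\sigma\left(1-\frac\kappa z+\frac{aw}x\right)+O(t^{-2}).$$

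Together with (23), this yields

$$\Delta'(w)=p+\frac w{\alpha t}+O\left(\frac{r+q}t\right),\qquad p=1-\frac\xi\alpha+O(r^2+qr),\tag{25}$$

where $p$ does not depend on $w$. It also yields $\Delta'=1/\sigma+O(q+1/t)$. So for large $T$ and small $\theta_1$, the function $\Delta$ increases strictly on $[0,2]$ and takes the value 1 at a point $\tau_1\in[1/2,3/2]$. In particular $\Delta(2)>1$. By (25),

$$\tau_1=1+\xi/\alpha+O(r^2+qr).\tag{26}$$

We now split $dG$ into $d(w^\alpha)$ and $de$. For the first part, let $\phi(w)=P(t,x-w)-P(t,x)$, which is $O(qr)$. The function $(1-\Delta)^+$ differs from $(1+v(t,x-w)-v(t,x))^++\phi(w)1_{[0,\tau]}(w)$ by at most $|\phi|$, and only on an interval of length $O(qr)$ about $\tau$. By (23),

$$\phi(w)=-wP_x+bw^2/t+O(|\omega|r/t).$$

By (15), $\int_0^\tau w\,d(w^\alpha)=x/t+O(1/t)$ and $\int_0^\tau w^2\,d(w^\alpha)=2\alpha\kappa+O(r)$. Hence

$$\int_0^2(1-\Delta)^+d(w^\alpha)=v_t-\frac xtP_x+\frac{2\alpha\kappa b}t+O\left(\frac{qr}t+q^2r^2\right).\tag{27}$$

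For the second part, integration by parts gives

$$\int_0^2(1-\Delta)^+de=e(1)+\left(\int_0^1+\int_1^{\tau_1}\right)(e(w)-e(1))\Delta'(w)\,dw.$$

In the integral over $[0,1]$ the constant $p$ of (25) contributes nothing, by (17), while $\int_0^1w(e(w)-e(1))\,dw=-e_2/2$. In the other integral we use (19), (26) and $\Delta'=1+O(r)$. The result is

$$\int_0^2(1-\Delta)^+de=e(1)-\frac{e_2}{2\alpha t}+b_0\xi^2+O(\delta r^3+\delta qr^2+\eta r^2+\rho r).\tag{28}$$

Finally, Taylor's formula with (15) and (23) gives

$$\frac{W(t+h,x)-W(t,x)}h=v_t+P_t-\frac{ham}{2t}+O\left(\frac{\delta(r+q)}t\right).\tag{29}$$

Add (27) and (28), subtract (29), and apply (21) and (24). All the errors are $O(R)$, because $\delta q\le\delta^2+q^2$, $q^2\le2b^2+2\omega^2r$ and $|b|r/t\le|b-b_0|/t+C\delta r^3$. ∎

We can now prove the estimate on which our expansions of $E_n(c)$ rest.

**Theorem 2.** *There is a constant $\theta_0>0$, depending only on $\alpha$, such that if (18) and (19) hold and $\delta_0+\eta+\rho\sqrt k\le\theta_0$, then*

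$$|E_n(c)-\Phi+\kappa^*\log\Phi-\gamma_\alpha|\le C\left[\delta+(\eta+\delta^2)\log k+\rho\sqrt k\right].\tag{30}$$

*Remark.* The terms $-(b-b_0)\xi^2$ and $-\omega|\xi|^3$ in (22) can be given either sign. We use them to absorb the error away from the line $x=mt$. In this way no information is needed about the smoothness of $V$ or the path of the optimal rule.

*Proof.* We shall choose a large constant $K$, and then a small $\theta_0$ and a large $K'$. Increasing $T$ if necessary, we may assume that for $t\ge T$ the condition $|\xi(t+h,x)|\le m/4$ implies $|\xi(t,x-w)|\le m/3$ for $0\le w\le2$. Let $t_0$ be the first grid time with $t_0\ge T$. Since $k\ge1/\theta_0$, we may assume $t_0\le k$.

Define the non-decreasing functions

$$\omega_2(t)=K(\eta+\delta^2+\rho\sqrt t),\qquad \omega_3(t)=K\min(\delta\log t,\delta_0).$$

On $[t_0,k]$ both are at most $2K\theta_0$, and $\omega_3\ge K\delta$. With sums taken over grid times $s\in[t_0,t)$, put

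$$\begin{aligned}U(t,x)&=v(t,x)+e(1)t+b_0t\xi^2+(\kappa-\kappa^*)\sum_s\frac hs,\\ S(t,x)&=t\bigl(\omega_2(t)\xi^2+\omega_3(t)|\xi|^3\bigr)+K'\delta+K'\sum_sh\left(\frac{\omega_2(s)}s+\frac{\omega_3(s)}{s^{3/2}}\right).\end{aligned}$$

We claim that

$$|V-U|\le S\quad\text{for grid times } t\in[t_0,k]\text{ and }|\xi|\le m/2.\tag{31}$$

In this region $|U-v|\le C\delta t$, so Lemma 2 gives $|V-U|\le Ct\min(\delta\log t,\delta_0)$. This proves (31) for $m/4\le|\xi|\le m/2$ if $K$ is large, and for $t=t_0$ if $K'$ is large.

Suppose that (31) holds at a grid time $t<k$, and let $|\xi(t+h,x)|<m/4$. Apply Lemma 3 at $(t,x)$ with $b=b_0\pm\omega_2(t)$ and $\omega=\pm\omega_3(t)$, and call the resulting functions $W^\pm$ and $\Delta^\pm$. At time $t$, the functions $U\pm S$ and $W^\pm$ differ by a constant. Inserting (31) in the Bellman equation gives

$$\begin{aligned}V(t+h,x)&\le(U+S)(t,x)+h\int_0^2(1-\Delta^+)^+\,dG,\\V(t+h,x)&\ge(U-S)(t,x)+h\int_0^2(1-\Delta^-)^+\,dG.\end{aligned}\tag{32}$$

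In the lower bound, lengths $w>2$ are simply rejected. In the upper bound they add nothing, because monotonicity of $V$ and $\Delta^+(2)>1$ give

$$1+V(t,x-w)\le1+(U+S)(t,x-2)\le(U+S)(t,x).$$

To bound $R$ we use

$$\rho r\le\rho\sqrt t\,r^2,\qquad b^2\le C\delta^2+2\omega_2^2,\qquad \frac rt\le\frac{r^3}K+\frac{\sqrt K}{t^{3/2}}.$$

The last inequality follows by separating the cases $r^2\ge K/t$ and $r^2<K/t$. We obtain

$$R\le C(K^{-1}+K\theta_0)(\omega_2r^2+\omega_3r^3)+\frac{\omega_2}t+\frac{\sqrt K\,\omega_3}{t^{3/2}}.$$

Also $r^j\le4(|\xi|^j+t^{-j/2})$ for $j=2,3$. So $K$, $\theta_0$ and $K'$ can be chosen, in that order, to make the term $O(R)$ in (22) at most

$$\omega_2\xi^2+\omega_3|\xi|^3+K'(\omega_2t^{-1}+\omega_3t^{-3/2})$$

in absolute value. The first two of these terms are cancelled by the terms $\mp(\omega_2\xi^2+\omega_3|\xi|^3)$ in (22). Substituting (22) into (32) therefore gives (31) at $(t+h,x)$, with the coefficients $\omega_2(t),\omega_3(t)$ in the first term of $S$. These are no larger than $\omega_2(t+h),\omega_3(t+h)$, so the induction is complete.

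Now take $t=k$ and $x=mk$, so that $\xi=0$ and $z=k$. Since $\int_1^\infty s^{-3/2}\log s\,ds<\infty$, the quantity $S(k,mk)$ is bounded by the right side of (30). By (12), (17) and (21),

$$U(k,mk)=u(k)+ke(1)+(\kappa-\kappa^*)(\log k+O(1))=\Phi-\kappa^*\log k+\gamma_\alpha+O(\delta).$$

As $\log\Phi=\log k+O(\delta)$, the theorem follows. ∎

## 4. Expansions for $E_n(c)$

From here on, the constants implied by $O(\cdot)$ may depend on $F$. When $c$ is confined to a compact set they may also depend on that set. We first express the parameters of Theorem 2 in terms of (2).

**Lemma 4.** *Suppose that (2) holds with $\lambda(x)\to0$ and $\psi(x)\to0$ as $x\to0$, and put*

$$\zeta=\sup_{x\le\sqrt\varepsilon}(|\lambda(x)|+|\psi(x)|)+\varepsilon^{1/8}+\varepsilon^{3\alpha/4}.$$

*As $\varepsilon\to0$ we have $h\sim F(\varepsilon)$ and $k\sim\Phi$. Moreover, (18) and (19) hold with*

$$\beta=0,\qquad \delta,\ \delta_0,\ \eta=O(\zeta+k^{-1}),\qquad \rho=C\max_{\varepsilon/2\le x\le2\varepsilon}|\psi(x)|.$$

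*Proof.* Choose $x_0$ so that (2) holds on $(0,x_0]$ with $|\lambda|\le\min(\alpha,1)/4$ and $|\psi|\le1/2$. Then $F(\varepsilon)=O(\varepsilon^{3\alpha/4})$. Let $Q(w)=F(\varepsilon w)/F(\varepsilon)$. For $\varepsilon w\le x_0$,

$$Q(w)=w^\alpha\,\frac{1+\psi(\varepsilon w)}{1+\psi(\varepsilon)}\exp\left(\int_1^w\lambda(\varepsilon s)\frac{ds}s\right).\tag{33}$$

For $w\le\varepsilon^{-1/2}$ this gives

$$|Q(w)-w^\alpha|=O\bigl(\zeta(1+|\log w|)\max(w^{3\alpha/4},w^{\alpha+1/4})\bigr).$$

It also gives $Q(w)=O(w^{\alpha+1/4})$ for $1\le w\le x_0/\varepsilon$. This bound extends to larger $w$ because $Q(w)\le Q(x_0/\varepsilon)/F(x_0)$. Since $w^{-1/4}\le\zeta$ for $w\ge\varepsilon^{-1/2}$, we conclude that

$$|Q(w)-w^\alpha|=O\bigl(\zeta(1+w^{\alpha+1/2})\bigr),\qquad w\ge0.$$

Now $G=G(1)Q$, where $G(1)=m/(1-\int_0^1Q)=1+O(\zeta)$. This proves the assertions about $h$, $k$, $\delta$ and $\delta_0$. Finally,

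$$e(w)-e(1)=G(1)(Q(w)-w^\alpha)+e(1)(w^\alpha-1).$$

On $[1/2,2]$, (33) bounds this by $O(\zeta|w-1|)+C\max_{[\varepsilon/2,2\varepsilon]}|\psi|$, which gives (19). ∎

**Theorem 3.** *Let $F$ be continuous and satisfy (2), with $\psi(x)=o(\sqrt x)$ and $\lambda(x)\to0$ as $x\to0$. The following hold as $n\to\infty$, uniformly for $c$ in compact subsets of $(0,\infty)$.*

(i) *We have*

$$\Phi-E_n(c)\sim\frac{\log n}{2(\alpha+1)(\alpha+2)}.$$

(ii) *If $\lambda(x)=o(1/\log(1/x))$, then the expansion (4) holds.*

(iii) *If $F(x)=Ax^\alpha(1+Bx+o(x))$, then the expansion (5) holds.*

*Proof of* (i) *and* (ii). Here $\varepsilon\to0$ and $k=c/(m\varepsilon)$, so $\rho\sqrt k\to0$ in Lemma 4. Theorem 2 applies for large $n$, and with (21) it gives

$$E_n(c)=\Phi-\kappa\log\Phi+\gamma_\alpha+O(\zeta\log(1/\varepsilon))+o(1).$$

We have $\log F(\varepsilon)\sim\alpha\log\varepsilon$ and $n\sim c/(m\varepsilon F(\varepsilon))$. Hence $\log\Phi\sim\log(1/\varepsilon)\sim a\log n$. Since $\zeta\to0$, (i) follows. Under the hypothesis of (ii), $\zeta\log(1/\varepsilon)\to0$, which proves (4).

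*Proof of* (iii). Part (ii) applies with $F_0(x)=Ax^\alpha$, so it remains to expand $\Phi$. Integration by parts gives

$$\mu(\varepsilon)=A\varepsilon^{\alpha+1}\left(m+\frac{\alpha+1}{\alpha+2}B\varepsilon+o(\varepsilon)\right).$$

Define $\varepsilon_0$ by $nAm\varepsilon_0^{\alpha+1}=c$, so that $K_n=nA\varepsilon_0^\alpha=c/(m\varepsilon_0)$. Then

$$\frac{\varepsilon}{\varepsilon_0}=1-\frac{B\varepsilon_0}{m(\alpha+2)}+o(\varepsilon_0),\qquad \Phi=K_n\left(1+\frac{B\varepsilon_0}{\alpha+2}+o(\varepsilon_0)\right).$$

Substitution in (4) gives (5). ∎

## 5. An expansion for $E(N_s)$

**Theorem 4.** *Let $F$ be continuous and satisfy (2), with $\psi(x)=o(\sqrt x)$ and $\lambda(x)\to0$ as $x\to0$. Then for fixed $c$,*

$$E(N_s)=\Phi-\tfrac12-\kappa+o(1)\quad\text{as}\quad n\to\infty.$$

*Remark.* The term $\kappa$ comes from fluctuations of the largest length selected. The term $\frac12$ is the mean fraction of the next interval that would still fit.

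*Proof.* Put $w_i=X_i/\varepsilon$ and

$$S(s)=\sum_{i:\,w_i\le s}w_i,\qquad Z(s)=\frac{mk}s+\sum_i\left(1-\frac{w_i}s\right)^+,\qquad s_*=\inf\{s:S(s)>mk\}.$$

Then $EZ(1)=\Phi$, and $Z'(s)=(S(s)-mk)/s^2$ except at the points $w_i$. If $s_*$ is finite, it minimizes $Z$ and is the first length rejected by the smallest-first rule. In that case $Z(s_*)=N_s+\Theta$ almost surely, where $\Theta=(mk-S(s_*-))/s_*\in[0,1)$. Therefore

$$Z(1)-N_s=\Theta+J,\qquad J=\int_{s_*}^1\frac{S(s)-mk}{s^2}\,ds.\tag{34}$$

By (19) and Lemma 4, uniformly for $1/2\le s\le2$,

$$ES(s)-mk=k\int_1^sw\,dG(w)=km(s^{\alpha+1}-1)+o(k|s-1|+\sqrt k).\tag{35}$$

In this range $S(s)$ is a sum of independent terms in $[0,2]$, with variance $O(k)$. For large $n$, Bernstein's inequality gives

$$P(\sqrt k\,|s_*-1|>y)\le2\exp(-y^2/C),\qquad 1\le y\le\sqrt k/2.\tag{36}$$

We have $0\le Z(1)-N_s\le mk+n$, and $n$ is bounded by a power of $k$. So the event $|s_*-1|>1/2$ contributes $o(1)$ to $E(Z(1)-N_s)$. We redefine $J=\Theta=0$ on that event. It remains to prove that $EJ\to\kappa$ and $E\Theta\to1/2$.

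Let $Y=(S(1)-mk)/\sqrt k$. Its fourth moment is bounded, and $EY^2\to2\alpha\kappa$. For fixed $y$, (35) and Chebyshev's inequality give

$$\frac{S(1+y/\sqrt k)-S(1)}{\sqrt k}\to\alpha y\quad\text{in probability}.$$

By monotonicity the convergence is locally uniform in $y$. Hence $\sqrt k(s_*-1)+Y/\alpha\to0$ and, by (34), $J-Y^2/(2\alpha)\to0$, both in probability. When $|s_*-1|\le1/2$ we have $0\le J\le4|Y|\sqrt k\,|s_*-1|$, so (36) shows that $EJ^2$ is bounded. Thus $EJ\to\kappa$.

To treat $\Theta$, fix an integer $l$. With probability tending to 1, at least $l$ of the $w_i$ are at most $1/4$. Let $\Sigma$ be the sum of the first $l$ of these in order of inspection. Given their positions and all the other lengths, they are independent with distribution $G(w)/G(1/4)$. This converges to the distribution $(4w)^\alpha$ on $[0,1/4]$, whose characteristic function we denote by $\varphi$.

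Let $Z^0$ be the function $Z$ computed with these $l$ lengths replaced by zero. Then $Z(s)=Z^0(s)-\Sigma/s$ for $s\ge1/4$. Since $\Sigma\le l$, (35) and Chebyshev's inequality show that the minimizer of $Z^0$, like that of $Z$, tends to 1 in probability. Consequently

$$\min Z-(\min Z^0-\Sigma)\to0\quad\text{in probability}.$$

With probability tending to 1, $\Theta$ is the fractional part of $\min Z$. The conditioning above fixes $Z^0$. So for every integer $j\ne0$,

$$\limsup_{n\to\infty}|E\exp(2\pi ij\Theta)|\le|\varphi(2\pi j)|^l.$$

Here $|\varphi(2\pi j)|<1$ and $l$ is arbitrary. Hence $\Theta$ converges in law to the uniform distribution on $[0,1]$, and $E\Theta\to1/2$. ∎

## 6. Sharpness of the hypotheses

**Theorem 5.** *Let $\alpha>0$.*

(i) *Suppose that $F$ is continuous and $F(x)=x^\alpha\log(1/x)$ for small $x$, so that (2) holds with $\psi=0$ and $\lambda(x)=-1/\log(1/x)$. Then for fixed $c$,*

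$$E_n(c)=\Phi-\kappa\log\Phi+\gamma_\alpha-2\kappa^2+o(1).$$

(ii) *There is a continuous distribution with $F(x)=x^\alpha(1+O(\sqrt x))$ as $x\to0$ for which (4) fails at $c=1$.*

*Proof of* (i). Put $L=\log(1/\varepsilon)$. For small $\varepsilon$ and $0<w\le2$,

$$G(w)=G(1)\,w^\alpha(1-L^{-1}\log w).$$

This formula and Lemma 4 show that Theorem 2 applies with $\beta=e'(1)$, $\eta=\rho=0$ and $\delta=O(1/L)$. The right side of (30) is then $O(1/L)$. From (20),

$$\kappa^*=\frac{\dfrac{\alpha}{\alpha+2}-\dfrac2{(\alpha+2)^2L}+O(h)}{2(\alpha-1/L)}=\kappa+\frac{2\kappa^2}L+O(L^{-2}).$$

Since $\log\Phi=L+O(1)$, the assertion follows.

*Proof of* (ii). The idea is to put a short gap in the support of $F$ at the threshold. Fix a large $M$ and let $x_j=4^{-j}$. For all large $j$, let $F$ be constant on $[x_j,x_j+Mx_j^{3/2}]$ and linear on $[x_j+Mx_j^{3/2},x_j+2Mx_j^{3/2}]$. Let $F$ be continuous, and equal to $x^\alpha$ elsewhere on $[0,1]$. Then (2) holds with $\lambda=0$ and $|\psi(x)|\le CM\sqrt x$ for small $x$.

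Let $j\to\infty$ and put

$$\varepsilon=x_j,\qquad \varepsilon'=\varepsilon+M\varepsilon^{3/2},\qquad n=\lceil1/\mu(\varepsilon)\rceil,\qquad c=n\mu(\varepsilon),\qquad\Phi=nF(\varepsilon).$$

Then $\Phi\sim1/(m\varepsilon)$ and $0\le c-1\le\mu(\varepsilon)=o(\varepsilon)$. It follows that $E_n(1)\le E_n(c)$ and $\Phi_n(1)=\Phi+o(1)$. We shall show that for large $j$

$$E_n(c)\le\Phi-\kappa\log\Phi-M/C+2\kappa\log M+C.\tag{37}$$

Since $C$ does not depend on $M$, this contradicts (4) when $M$ is large.

Put $\theta=\theta_2/M^2$ and $l=\lfloor\theta n\rfloor$, where $\theta_2$ is a small constant depending only on $\alpha$. Consider the problem with $l$ intervals and capacity $y\in[\theta/2,2\theta]$. Its threshold lies between $\varepsilon/C$ and $C\varepsilon$, so by Lemma 4 its parameter $\rho\sqrt k$ is at most $CM\sqrt\theta=C\sqrt{\theta_2}$. Theorem 2 therefore applies for large $j$, and with (21) it gives

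$$E_l(y)\le\Phi_l(y)-\kappa\log(\theta\Phi)+C,\qquad \theta/2\le y\le2\theta.\tag{38}$$

Now run the optimal rule for $n$ intervals and capacity $c$. Let $N_1$ be the number it selects from the first $n-l$ intervals, and let $Y$ be the capacity then left. Thus $E_n(c)=E[N_1+E_l(Y)]$. Let $N^*$ and $S^*$ be the number and sum of those among the first $n-l$ lengths which are at most $\varepsilon$. There is no mass in $(\varepsilon,\varepsilon']$, so (8) and (9) give, simultaneously for all $s\in[\varepsilon,\varepsilon']$,

$$N_1\le N^*+\frac{c-Y-S^*}s,\qquad \Phi_l(Y)\le lF(\varepsilon)+\frac{Y-l\mu(\varepsilon)}s.\tag{39}$$

The right sides add up to $N^*+lF(\varepsilon)+Z/s$, where $Z=(n-l)\mu(\varepsilon)-S^*$. This variable has mean zero, and the central limit theorem gives $E|Z|\ge\sqrt\varepsilon/C$. Choosing $s=\varepsilon'$ when $Z>0$ and $s=\varepsilon$ otherwise, we get

$$E[N_1+\Phi_l(Y)]\le\Phi-\frac12\left(\frac1\varepsilon-\frac1{\varepsilon'}\right)E|Z|\le\Phi-\frac MC.\tag{40}$$

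Let $p$ be the probability that $Y\notin[\theta/2,2\theta]$. If $p\le1/\log\Phi$, then (37) follows from (38), (40) and $E_l\le\Phi_l$.

If $p>1/\log\Phi$, take $s=\varepsilon$ in (39). The difference between the two sides of the second inequality is a non-negative convex function of $Y$, and it vanishes at $l\mu(\varepsilon)\sim\theta$. At $Y=\theta y$, for $y=1/2$ and $y=2$, it is asymptotic to $\theta\Phi(1+m(y-1)-y^m)$. So it is at least $\theta\Phi/C$ outside $[\theta/2,2\theta]$. Hence $E_n(c)\le\Phi-\theta\Phi/(C\log\Phi)$, which implies (37) for large $j$. ∎

## 7. Asymptotics for $c=o(n)$

The constants in Theorem 2 do not depend on $c$, so the capacity may vary with $n$.

**Theorem 6.** *Let $F$ be continuous and satisfy (2), with $\psi=0$ and $\lambda(x)\to0$ as $x\to0$. Let $c$ vary with $n$ so that $c/n\to0$ and $\Phi\to\infty$.*

(i) *We have $\Phi-E_n(c)\sim\kappa\log\Phi$.*

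(ii) *Suppose also that $\lambda$ is continuously differentiable, with $|\lambda(x)|+|x\lambda'(x)|=O(x^\vartheta)$ for some $0<\vartheta\le\min(1,\alpha)$. Then*

$$E_n(c)=\Phi-\frac{\int_0^\varepsilon x^2\,dF(x)-\mu(\varepsilon)^2}{2\varepsilon^3F'(\varepsilon)}\,\log\Phi+\gamma_\alpha+O\left(\varepsilon^\vartheta+\varepsilon^{2\vartheta}\log\Phi+\Phi^{-1}\right),\tag{41}$$

*and the fraction multiplying $\log\Phi$ is $\kappa+O(\varepsilon^\vartheta)$.*

*Remark.* For fixed $c$ the remainder in (41) is $O(n^{-\vartheta/(\alpha+1)})$. Under the hypotheses of (ii), the expansion (4) holds with the same constant $\gamma_\alpha$ whenever $c=O(n^p)$ for some $p<1$.

*Proof.* Since $c/n\to0$, we have $\varepsilon\to0$ and $k\sim\Phi\to\infty$. Lemma 4 gives $\rho=0$ and $\delta_0,\eta\to0$. Part (i) then follows from (21) and (30).

In case (ii), the exponent in (33) is bounded and is $O(\varepsilon^\vartheta(1+w^\vartheta))$. Thus

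$$|Q(w)-w^\alpha|=O\bigl(\varepsilon^\vartheta(1+w^\vartheta)w^\alpha\bigr)$$

for $\varepsilon w\le x_0$. The same bound holds for larger $w$, where $Q(w)=O(w^\alpha)$. It follows that $G(1)=1+O(\varepsilon^\vartheta)$ and $|e(w)|=O(\varepsilon^\vartheta(1+w^{\alpha+1}))$. We also have $h=O(\varepsilon^\alpha)$. Differentiating (33) shows that $e'$ and $e''$ are $O(\varepsilon^\vartheta)$ on $[1/2,2]$.

Hence (18) and (19) hold with $\beta=e'(1)$, $\eta=\rho=0$ and $\delta=O(\varepsilon^\vartheta+k^{-1})$, while $\delta_0\to0$ as before. Since $\alpha+\beta=\varepsilon F'(\varepsilon)/h$, the number $\kappa^*$ of (20) is the fraction in (41). It equals $\kappa+O(\varepsilon^\vartheta)$, because $\beta$, $e_2$ and $h$ are $O(\varepsilon^\vartheta)$. Theorem 2 now gives (41). ∎

## 8. Final remarks

We have no closed form for $\gamma_\alpha$. By Theorem 1 it is the limit of $u(z)-z+\kappa\log z$, with error $O(1/z)$, where $u$ solves (11). One solution of this equation thus serves every capacity and every distribution satisfying (2) and (3) with the given $\alpha$. For $\alpha=1$ we have $\gamma_1=c^*+\frac1{12}\log2$, where $c^*$ is the constant of Gnedin and Seksenbayev [8].

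Theorem 5(ii) shows that continuity and $F(x)\sim Ax^\alpha$ do not by themselves imply (4). The two conditions in (3) are sharp in order of magnitude, but we do not claim that they are necessary for an individual distribution. A characterization of the distributions for which (4) holds remains open.
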